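# Critical Hölder Exponents for the Heavy Traffic Control of a Queue with State Dependent Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider one service station with a buffer of size $\epsilon^{-1/2}$, initially empty, whose input can be shut off at a fixed cost. Each interarrival and service interval has its rate fixed when it begins, by the same function $g$ of the scaled queue length. The rates are therefore exactly balanced in every state. The interval laws have analytic densities with exponential decay, as do all phase-type and gamma laws.

We show that balance does not guarantee a limit control problem, and we find the regularity of $g$ which does. The critical Hölder exponent is $1/2$ for all pairs of laws outside an explicit moment relation, and whenever exactly one law is exponential. It is $1/3$ when both are exponential. Above the critical exponent the optimal costs converge, and a fixed threshold policy is asymptotically optimal. At the critical exponent there are examples where the optimal costs do not converge and no fixed threshold policy is nearly optimal. In the same cases, the critical size of a balanced perturbation of constant rates is $\epsilon^{1/4}$ or $\epsilon^{1/6}$, respectively.

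**Key Words:** heavy traffic approximations, controlled queues, state dependent rates, impulsive control, oscillating random walks, critical regularity.

## 1. Introduction

Kushner and Ramachandran [1] showed that suitable nearly optimal policies for an impulsively controlled reflected diffusion remain nearly optimal for the queueing system which it approximates. In their model, the mean of each interarrival or service interval is determined by the state when that interval begins. Each rate is a constant, plus a state dependent term of order $\sqrt\epsilon$, plus $o(\sqrt\epsilon)$. They remark, without proof, that the leading constants could also be controlled or made state dependent, as long as the heavy traffic balance is kept.

We determine how far this extension can go for a single station. Let both rates equal $g(x)$ when the scaled queue length is $x$. To the two interval laws we attach a *critical order* $p\ge2$. When $p$ is finite, the following hold.

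* If $g$ has modulus of continuity $o(t^{1/p})$, then the optimal costs converge, and an optimal policy for the limit is asymptotically optimal (Theorem 5.2).
* A single $g\in C^{1/p}$ can give a continuum of limit problems along different subsequences. When $p$ is odd, these can include every continuous additional drift below a prescribed bound (Theorem 5.3).
* For suitable $g\in C^{1/p}$ and zero holding cost, the optimal costs do not converge. Every threshold policy chosen independently of $\epsilon$ then misses the optimum by a fixed amount along a subsequence (Theorem 5.4).

Theorem 6.1 shows that $p=2$ unless the second and third moments satisfy one explicit equation. It also shows that $p=2$ for every $M/G/1$ and $G/M/1$ station in our class except $M/M/1$, where $p=3$.

Limit theorems with state dependent leading rates are given in [2]–[4]. Atar and Miyazawa [5] allow discontinuous rates, and Kobayashi, Miyazawa and Sakuma [6] treat stationary distributions under more general dependence. In those models a change of state acts at once on the intervals in progress. For one station, a balanced rate is then only a change of time, and the effect studied here is absent. The closest work is Miyazawa's [7], where the interarrival law is selected at the start of each interval. It concerns the stationary distribution for rates with a single threshold. We know of no earlier regularity threshold for such models.

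Several ideas are borrowed. The embedded chain is an inhomogeneous form of Kemperman's oscillating random walk [8], and the invariant measure (3.2) is classical [9]. Harmonic coordinates are used for walks on a strip by Dolgopyat and Goldsheid [10]. Section 5 uses perturbed test functions [11] and a standard verification for band policies, as in [12]. That delayed feedback can create a drift is familiar for smooth coefficients [13]. The cubic estimate and the lacunary example are analogous to those for the energy flux in Onsager's conjecture [14], [15].

We work in continuous time, whereas [1] uses discrete time, and we prove convergence of costs. The theorems of [1], which have constant leading rates, are not contradicted. Networks are not treated, and $p$ is not determined for every pair of laws.

Section 2 describes the system. Section 3 constructs a harmonic coordinate and defines $p$. Section 4 gives the limit problem, Section 5 contains the convergence theorems and the counterexamples, and Section 6 calculates $p$.

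## 2. The Model and the Assumptions

Let $N=\epsilon^{-1/2}$ be an integer. The queue length $n$ lies in $\{0,\dots,N\}$. Positive rates $g_N(n)$ are given, and we write
$$m_n=1/g_N(n),\qquad \psi_n=\log g_N(n),\qquad d_n=\psi_{n+1}-\psi_n .$$

There is an arrival clock and a service clock. When one rings, the queue length is updated, and that clock alone is reset. Its new interval is an independent copy of $m_n\alpha$ (arrivals) or $m_n\Delta$ (services), where $n$ is the updated length. As in [1], the service clock runs even when the queue is empty. The arrival clock runs while the input is shut, and those arrivals are lost. At time zero the queue is empty, the input is open, and both clocks are set.

**A2.1.** *The variables $\alpha$ and $\Delta$ have mean one. Each has a density which extends holomorphically to a sector $|\arg x|<\theta_0$ and is bounded there by $C|x|^{\nu_0-1}e^{-c_0|x|}$, for some positive $\theta_0,\nu_0,c_0$.*

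**A2.2.** *There is a continuous $g>0$ on $[0,1]$ with $\max_n|g_N(n)-g(n/N)|\to0$.*

Both assumptions are in force throughout. By (A2.1), the densities are positive almost everywhere on $(0,\infty)$. If $g_N(n)=g(n/N)$, we say that the rates are *sampled from* $g$. Put
$$\sigma^2=\operatorname{var}\alpha+\operatorname{var}\Delta,\qquad \kappa=1+2/\sigma^2 .$$

Let $N^2t_i$ be the time of the $i$th ring, $i\ge0$. Just before it, let $n_i=Nx_i$ be the queue length, and let $Z_i$ be the scheduled arrival time minus the scheduled service time. Then
$$Z_{i+1}=\begin{cases}Z_i+m_{n_{i+1}}\alpha,& Z_i<0\quad\text{(an arrival)},\\ Z_i-m_{n_{i+1}}\Delta,& Z_i\ge0\quad\text{(a service)}.\end{cases}\tag{2.1}$$

A policy $\pi$ declares the input open or shut just before each ring. It may use the whole past, including the current clock settings. The input must be shut when $n_i=N$ and open when $n_i=0$. Let the $j$th shut period consist of the steps $\tau_j\le i<\bar\tau_j$.

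Fix $\beta,k_0,q>0$ and a continuous holding cost $k$. Let $X_N(t)$ be the queue length at time $N^2t$ divided by $N$, and put $e_i=e^{-\beta t_i}$. The cost is
$$V_N(\pi)=E\int_0^\infty e^{-\beta t}k(X_N(t))\,dt+k_0E\sum_je_{\tau_j}+\frac qN E\sum_ie_i\,1\{\text{an arrival is lost at step }i\},$$
and $V_N=\inf_\pi V_N(\pi)$.

For $0\le y_1<y_2\le1$, the *band policy* $(y_1,y_2)$ shuts the input at $\lfloor Ny_2\rfloor$ and reopens it at $\lfloor Ny_1\rfloor$. Its cost is $V_N(y_1,y_2)$. Starting from the empty state, a feedback rule with fixed, disjoint, closed switching sets acts as a band policy, up to rounding.

## 3. A Harmonic Coordinate for the Uncontrolled Chain

In this section there is no control and no boundary. The chain (2.1) runs on $\mathbb Z\times\mathbb R$, with $m_n=e^{-\psi_n}$ and $\|\psi\|_\infty$ small.

Fix any sufficiently small $c>0$. Let $\mathcal B$ be the space of complex Borel functions with $\|f\|=\sup_z e^{-c|z|}|f(z)|<\infty$. Write $1_-=1\{z<0\}$, $1_+=1\{z\ge0\}$ and $\varsigma=1_--1_+$. Define
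$$A_mf=1_-\,Ef(z+m\alpha),\qquad S_mf=1_+\,Ef(z-m\Delta).$$
By (A2.1), these operators on $\mathcal B$ extend holomorphically to complex $m$ near 1. Put $A=A_1$, $S=S_1$, $\Pi=A+S$ and $Q=A-S$.

For $z<0$ we have $e^{c|z+m\alpha|}\le e^{c|z|}e^{-cm\alpha}+e^{cm\alpha}$, and similarly for $z\ge0$. Hence
$$(A_m+S_{m'})e^{c|z|}\le\varrho\, e^{c|z|}+C,\qquad \varrho<1.\tag{3.1}$$
This is uniform for $m,m'$ in a given compact subset of $(0,\infty)$, if $c$ is small enough.

The measure
$$\mu(dz)=\big[1_-\Pr(\Delta>-z)+1_+\Pr(\alpha>z)\big]dz\tag{3.2}$$
is invariant for $\Pi$. To see this, note that its two halves have Laplace transforms $(1-Ee^{-u\Delta})/u$ and $(Ee^{u\alpha}-1)/u$. We will use
$$\mu(1_\pm)=1,\quad \mu(|z|)=1+\sigma^2/2,\quad (I-\Pi)z=-\varsigma,\quad Q1=\varsigma,\quad Qz=1-|z|.\tag{3.3}$$

**Lemma 3.1.** *Let $M(\zeta)=\zeta A+\zeta^{-1}S-I$. In some annulus about $|\zeta|=1$, the inverse $M(\zeta)^{-1}$ is meromorphic, with its only pole at 1. The kernel of $M(1)$ consists of the constants, and its range is $\ker\mu$.*

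**Proof.** Let $|\zeta|=1$. By (3.1), the operator $1_{\{|z|>z_0\}}(\zeta A+\zeta^{-1}S)$ has norm less than one for large $z_0$. The complementary part is compact, by the Arzelà–Ascoli theorem on $[-z_0,0)$ and $[0,z_0]$. So $M(\zeta)$ is Fredholm of index zero.

Suppose $M(\zeta)f=0$, and let $M_0=\sup_{|z|\le z_0}|f|$. The function $f^*=(|f|-M_0)^+$ satisfies $f^*\le1_{\{|z|>z_0\}}\Pi f^*$, so it vanishes. Since $f$ is continuous on each half-line, with a limit at $0^-$, the maximum of $|f|$ is attained, possibly at $0^-$.

Equality in the triangle inequality makes $f$ a constant of modulus $M_0$ on the opposite half-line. Repeating the argument at the points of that half-line makes $f$ constant everywhere. Thus $f=0$ or $\zeta=1$. The analytic Fredholm theorem and the invariance of $\mu$ give the remaining assertions. Q.E.D.

**Lemma 3.2.** *There are $r,\gamma>0$ and holomorphic maps $\psi\mapsto(\varphi_n,\xi_n)_{n\in\mathbb Z}\in\ell^\infty(\mathbb C\times\mathcal B)$ on the complex ball $\|\psi\|_\infty<r$ with the following properties. They commute with shifts, vanish at $\psi=0$, and satisfy*
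$$|\varphi_n(\psi)-\varphi_n(\psi')|+\|\xi_n(\psi)-\xi_n(\psi')\|\le C\sup_je^{-\gamma|j-n|}|\psi_j-\psi'_j|.\tag{3.4}$$
*For real $\psi$ they are real. If $w_n=e^{\varphi_n}w_{n-1}>0$ and $H_{n+1}-H_n=w_n$, then*
$$h(n,z)=H_n+w_n\big(\xi_n(z)-z\big)\tag{3.5}$$
*is harmonic for the chain. For constant $\psi$, we have $\varphi_n=0$ and $\xi_n(z)-z=-z/m+\mathrm{const}$.*

**Proof.** After division by $w_n$, harmonicity is the system
$$\mathcal F_n:=1_-+e^{\varphi_{n+1}}A_{m_{n+1}}(\xi_{n+1}-z)+e^{-\varphi_n}\big[S_{m_{n-1}}(\xi_{n-1}-z)-1_+\big]-(\xi_n-z)=0.\tag{3.6}$$
It holds at $(\psi,\varphi,\xi)=0$. The derivative there with respect to $(\varphi,\xi)$ is a convolution in $n$, with symbol
$$\mathcal T(\zeta)(\varphi,\xi)=\varphi\, c_\zeta+M(\zeta)\xi,\qquad c_\zeta=-\zeta(z+1)1_-+z1_+ .$$
Since $\mu(c_1)=\sigma^2/2\ne0$, this is a bijection from $\mathbb C\times\{\xi:\xi(0)=0\}$ onto $\mathcal B$ for $\zeta$ near 1.

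Take the first component of its inverse. Let $L(\zeta)$ be the Taylor polynomial of that component at 1, of degree at least the order of the pole of $M^{-1}$. Then
$$f\mapsto\big(L(\zeta)f,\;M(\zeta)^{-1}[f-c_\zeta L(\zeta)f]\big)$$
is a right inverse of $\mathcal T(\zeta)$ which is holomorphic in the whole annulus. Its Laurent coefficients define a convolution $\mathcal R$, with kernel $O(e^{-2\gamma|n|})$ for some $\gamma>0$, such that $\mathcal T\mathcal R=I$. Taking real parts, we may assume that $\mathcal R$ is real.

Now solve $v=v-\mathcal F(\psi,\mathcal Rv)$, and set $(\varphi,\xi)=\mathcal Rv$. The system (3.6) couples only neighbouring sites. Thus, for small $r$, this map preserves a small sup norm ball, and on that ball it is a contraction both in the sup norm and in the norm $\sup_je^{-\gamma|j-n|}\|v_j\|$. It is Lipschitz in $\psi$ in both norms. The first norm gives existence and holomorphy, and the second gives (3.4).

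For constant $\psi$, the solution does not depend on $n$. By the bijectivity of $\mathcal T(1)$, small solutions of that kind are determined by $\psi$ and $\xi(0)$. The pair $\varphi=0$, $\xi=(1-1/m)z+\xi(0)$ is such a solution. Q.E.D.

**The skewness of a defect.** Suppose that $d=(d_n)$ has finite support. By (3.4), the series
$$\Lambda=\sum_n\varphi_n(\psi)$$
converges exponentially. The next lemma shows that it does not depend on the choices made above.

**Lemma 3.3.** *If $r$ is small enough, the following holds for real $\psi$ with $d$ of finite support. For any fixed $n_0$, and any $Z_0$ with $Ee^{c|Z_0|}<\infty$, the number $e^\Lambda$ is the only $\lambda$ for which $E[\lambda n_i^+-n_i^-]$ is bounded in $i$.*

**Proof.** We have $h=w_+n^+-w_-n^-+O(e^{c|z|})$, where $w_\pm$ are the limits of $w_n$ and $w_+/w_-=e^\Lambda$. By (3.1), $e^\Lambda$ has the stated property.

If a second number had it, then $E|n_i|$ would be bounded. The martingale $h(n_i,Z_i)$ would then converge almost surely. But by (3.1) there is a $z_0$, independent of $r$, with $\Pr(|Z_i|\le z_0)\ge1/2$ for large $i$. On this event, compare the next values of $h$ when the new $\alpha$ or $\Delta$ lies in $(0,1)$ and when it lies in $(3,4)$. For small $r$, they differ by at least $\inf w_n>0$. So the increments do not tend to zero in probability, a contradiction. Q.E.D.

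Adding a real constant to $\psi$ only rescales $Z$, so it does not change $\Lambda$. By holomorphy, this invariance extends to complex $\psi$. Thus $\Lambda=\Lambda(d)$ is a shift invariant function of $d$, defined when
$$|d|_*:=\max_{j\le j'}|d_j+\dots+d_{j'}|<r .$$
Let $\Lambda_l$ be its homogeneous Taylor term of degree $l$. For an interval $I$ of integers, put $d^I=d\,1_I$. For $I=[j,j']$, define
$$W_I(d)=\Lambda(d^{[j,j']})-\Lambda(d^{(j,j']})-\Lambda(d^{[j,j')})+\Lambda(d^{(j,j')}),$$
and let $W_{I,l}$ be its Taylor term of degree $l$. Then $\Lambda=\sum_IW_I$, and $W_I(d)=0$ if $d_j=0$ or $d_{j'}=0$.

**Lemma 3.4.** *We have $\Lambda_1(d)=-\kappa\sum d_n$. For every $l\ge1$,*
$$|W_{I,l}(d)|\le C_le^{-\gamma|I|/4}\sum_{n\in I}|d_n|^l,\tag{3.7}$$
$$\Big|\Lambda(d)-\sum_{j<l}\Lambda_j(d)\Big|\le C_l\sum_n|d_n|^l\qquad\text{if }|d|_*\le r/2 .\tag{3.8}$$
*Moreover, for real $\psi$ in the ball with $|d|_*<r$, and for $n\le n'$,*
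$$\log(w_{n'}/w_n)=\Lambda(d^{[n,n')})+O(\|d\|_\infty).\tag{3.9}$$

**Proof.** Restricting $d$ to $[n,n')$ amounts to replacing $\psi_j$ by $\psi_{(j\vee n)\wedge n'}$. The four sequences in $W_I$ can be paired so that they differ only at sites $\le j$. They can also be paired so that they differ only at sites $>j'$. By (3.4), the site $n$ contributes at most
$$C\min\big(e^{-\gamma(n-j)^+},\,e^{-\gamma(j'+1-n)^+}\big).$$
Hence $|W_I|\le Ce^{-\gamma|I|/2}$ for $|d^I|_*<r$.

Apply Cauchy's estimates to $t\mapsto W_I(td)$, and use $|d^I|_*^l\le|I|^{l-1}\sum_I|d_n|^l$. This gives (3.7), and the same bound for the Taylor remainder of order $l$ when $|d|_*\le r/2$. Summing over $I$ gives (3.8).

For (3.9), compare the restricted sequence with $\psi$ at sites in $(n,n']$, and with a constant sequence at the other sites. By (3.4), each error is $O(\|d\|_\infty)$ times a factor which decays exponentially in the distance to $\{n,n'\}$.

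It remains to find $\Lambda_1$. The linear response $(\dot\varphi,\dot\xi)$ to $m_n=1+\theta_n$ is a convolution with an exponentially decaying kernel. So it extends to $\theta_n=n$, as does the linearization of (3.6). The response to $\theta\equiv1$ is $(0,z+C)$. Therefore the response to $\theta_n=n$ has the form
$$\dot\varphi_n=\kappa',\qquad \dot\xi_n=n(z+C)+\dot\xi_0,$$
and summation by parts gives $\Lambda_1=-\kappa'\sum d_n$. At $n=0$, the linearized equation is
$$\kappa'c_1-1+Q(z+C)+(\Pi-I)\dot\xi_0=0 .$$
Applying $\mu$ and (3.3) gives $\kappa'\sigma^2/2=1+\sigma^2/2$, so $\kappa'=\kappa$. Q.E.D.

**Definition.** The *critical order* $p$ is the least $l\ge2$ with $\Lambda_l\not\equiv0$, or $\infty$ if there is none. It depends only on the laws of $\alpha$ and $\Delta$.

## 4. The Limit Control Problem

Let $\Phi$ be continuous on $[0,1]$. We say that the rates *have potential* $\Phi$ if, for some $\delta>0$,
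$$\Lambda(d^{[n,n')})-\Phi(n'/N)+\Phi(n/N)\to0\tag{4.1}$$
uniformly for $0\le n\le n'\le N$ with $n'-n\le\delta N$. By (A2.2), the first term is defined for small $\delta$ and large $N$. Here and in Theorem 5.1, $N$ may be restricted to a subsequence.

Put $s(x)=\int_0^xe^\Phi$. For $f=F\circ s$, with $F\in C^2$ and $F'(0)=0$, define
$$\mathcal Lf=\tfrac12\sigma^2g\,e^{2\Phi}\,F''\circ s .$$
This is the generator of a diffusion with scale function $s$, reflected at zero. For continuous $b$, set
$$\Phi_{g,b}(x)=-\kappa\log g(x)-\int_0^x\frac{2b}{\sigma^2g}.$$
If $g$ is smooth, this potential gives
$$\mathcal Lf=\tfrac12\sigma^2gf''+\big[(1+\tfrac12\sigma^2)g'+b\big]f'.\tag{4.2}$$
Thus $b$ is an additional drift.

Let $u$ and $v$ solve
$$\mathcal Lu=\beta u,\quad u(0)=1,\quad u'(0)=0;\qquad \mathcal Lv=\beta v-k,\quad v(0)=v'(0)=0.$$
Then $u$ is strictly increasing. For the diffusion started at zero, the band $(y_1,y_2)$ has cost
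$$J(y_1,y_2)=\frac{k_0+q(y_2-y_1)-v(y_2)+v(y_1)}{u(y_2)-u(y_1)}.\tag{4.3}$$
This function is continuous and tends to $+\infty$ as $y_2-y_1\to0$. So $V=\min J$ is attained.

## 5. Convergence, and Its Failure

**Theorem 5.1.** *If the rates have potential $\Phi$, then $V_N\to V$, and $V_N(y_1,y_2)\to J(y_1,y_2)$ for every band.*

**Proof.** (a) *Moment bounds.* Let $\bar g$ bound all the rates, and put $\Omega_i=e^{c\bar g|Z_i|}$. Choose $c$ so small that (3.1) applies to $\Omega_i^6$. The number of rings is dominated by that of two renewal processes of rate $\bar g$, so $E\sum e_i\le CN^2$. Then (3.1) gives, for every policy,
$$E\sum_ie_i\Omega_i^6\le CN^2.\tag{5.1}$$
Also $t_{i+1}-t_i\le|Z_i|/N^2$, so $e_i-e_{i+1}\le Ce_i\Omega_i/N^2$.

Let $\mathcal K=E\sum_je_{\tau_j}+N^{-1}E\sum_ie_i1\{\text{loss at step } i\}$, which is finite. We write $\approx$ for equality up to $o(1)(1+\mathcal K)$, uniformly in the policy.

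A shut period contains at most $N$ services, so $E\sum e_i1\{\text{shut}\}\le N\mathcal K$. Call a service at an empty queue an *idle* step. The conditional mean increment of $n_i-Z_i/m_{n_i}$ is $1$ at an idle step, $-1$ at a loss, and $o(1)|Z_i|$ otherwise. By summation by parts, the expected discounted sum of these increments is $O(N)$. Hence
$$E\sum e_i1\{\text{idle}\}\le N\mathcal K+o(N^2).$$
By (5.1) and the Schwarz inequality,
$$E\sum_ie_i|R_i|\approx0\quad\text{if}\quad|R_i|\le N^{-2}\Omega_i^3\big[o(1)+C\,1\{\text{step $i$ is shut or idle}\}\big].\tag{5.2}$$

(b) *Averaging.* For continuous $G$,
$$N^{-2}E\sum_ie_iG(x_i)1_\pm(Z_i)\approx E\int_0^\infty e^{-\beta t}(gG)(X_N(t))\,dt.\tag{5.3}$$
Indeed, the scheduled arrival time is $N^2t_i+Z_i^+$, so
$$N^2(t_{i+1}-t_i)=m_{n_{i+1}}\alpha\,1_-(Z_i)-(Z_{i+1}^+-Z_i^+).$$
Multiply by $N^{-2}e_i(gG)(x_i)$ and sum. The last term is negligible, by summation by parts and (5.2). This proves (5.3) for $1_-$. The service clock gives the other case.

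(c) *Shut periods.* For bounded $f$, write
$$\mathcal D(f)=E\sum_je_{\tau_j}\big[f(x_{\tau_j})-f(x_{\bar\tau_j})\big].$$
If $Y_i=f(x_i)+O(\delta)+o(1)+O(\Omega_i/N)$, then
$$E\sum_{i\ \rm shut}e_i(Y_i-Y_{i+1})\approx\mathcal D(f)+O(\delta)\mathcal K.\tag{5.4}$$
To see this, sum by parts over each shut period. The changes in the discount factor are covered by (5.2). At the two ends of the period, use $\Omega_i/N\le N^{-1/4}+N^{-5/2}\Omega_i^3$ and (5.1).

Choose a Lipschitz $\tilde g$ with $|\tilde g/g-1|\le\delta$, and take
$$Y_i=N^{-1}\Big[\sum_{0\le n<n_i}\tilde g(n/N)m_n-\tilde g(x_i)Z_i\Big].$$
This satisfies the hypothesis of (5.4) with $f(x)=x$. Its conditional mean decrease is $(1+O(\delta)+o(1))/N$ at a loss, and $O(|Z_i|/N^2)$ at a service in a shut period. Since $\delta$ is arbitrary,
$$N^{-1}E\sum_ie_i1\{\text{loss at step }i\}\approx\mathcal D(x).\tag{5.5}$$

(d) *Test functions.* We claim that, for $f=F\circ s$ as in Section 4,
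$$f(0)\approx E\int_0^\infty e^{-\beta t}(\beta f-\mathcal Lf)(X_N(t))\,dt+\mathcal D(f).\tag{5.6}$$
Use a partition of unity whose members are constant near zero. We may then assume that $F\in C_c^2(\mathbb R)$ has small support. Choose an integer interval $[n',n'']$ which, after division by $N$, contains a fixed relative neighbourhood of the support of $f$ in $[0,1]$. It can be taken so short that (4.1) applies and $\psi$ oscillates by less than $r/2$ on it.

Continue $\psi$ by constants outside this interval, subtract $\psi_{n'}$, and rescale $z$ accordingly. Take the harmonic function (3.5), normalized by $w_{n'}=e^{\Phi(n'/N)}$ and $H_{n'}=Ns(n'/N)$. By (A2.2), $\|d\|_\infty\to0$. So (3.4), (3.9) and (4.1) give, uniformly on $[n',n'']$,
$$w_n=e^{\Phi(n/N)}+o(1),\qquad H_n/N=s(n/N)+o(1),$$
$$h(n,z)=H_n+w_n\big[-z/m_n+C_n+o(1)e^{c\bar g|z|}\big],$$
where the constants $C_n$ are bounded.

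Put $Y_i=F(h(n_i,Z_i)/N)$ if $n_i\in[n',n'']$, and $Y_i=0$ otherwise. Near an end of the interval other than $0$ or $N$, we have $|Y_i|\le C(\Omega_i/N)^3$. So this truncation is negligible.

Consider a step within the interval which is neither shut nor idle. The increment of $h$ has conditional mean zero and third absolute moment $O(\Omega_i^3)$. Its conditional variance is
$$e^{2\Phi(x_i)}\big[1_-(Z_i)\operatorname{var}\alpha+1_+(Z_i)\operatorname{var}\Delta\big]+o(1)\Omega_i^2 .$$
By Taylor's formula, (5.2) and (5.3), such steps contribute $E\int e^{-\beta t}\mathcal Lf(X_N)\,dt$ to $E\sum e_i(Y_{i+1}-Y_i)$, in the sense of $\approx$.

Idle steps matter only if $n'=0$. Then $H_0=0$ and $F'(0)=0$, so their conditional mean increments are $O(\Omega_i^2/N^2)$, which is negligible. Shut steps contribute $-\mathcal D(f)$, by (5.4). Finally, summation by parts gives
$$E\sum_i e_i(Y_{i+1}-Y_i)\approx-f(0)+\beta E\int_0^\infty e^{-\beta t}f(X_N)\,dt.$$
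This proves (5.6).

(e) *Verification.* Apply (5.5) and (5.6) with $f=v+\lambda u$, for a constant $\lambda$. We get
$$V_N(\pi)\approx\lambda+E\sum_je_{\tau_j}\big[k_0+q(x_{\tau_j}-x_{\bar\tau_j})-f(x_{\tau_j})+f(x_{\bar\tau_j})\big].\tag{5.7}$$
For a band policy, (5.6) with $f=u$ gives $\mathcal D(u)\approx1$. Together with (5.5), this shows that $\mathcal K$ is bounded. Taking $\lambda=J(y_1,y_2)$ in (5.7) now gives $V_N(y_1,y_2)\to J(y_1,y_2)$.

With $\lambda=V$, the bracket in (5.7) is nonnegative for every policy, by (4.3). Nearly optimal policies have bounded $\mathcal K$, so $\liminf V_N\ge V$. Q.E.D.

**Theorem 5.2.** *Let $p<\infty$. If $\sum_n|d_n|^p\to0$, then the rates have potential $\Phi_{g,0}$. Hence $V_N\to V$, and any band minimizing $J$ is asymptotically optimal among all policies.*

*This applies whenever $g$ has modulus of continuity $o(t^{1/p})$ and $g_N(n)=g(n/N)+o(N^{-1/p})$ uniformly in $n$.*

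**Proof.** By (3.8) with $l=p$,
$$\Lambda(d^{[n,n')})=-\kappa(\psi_{n'}-\psi_n)+O\Big(\sum_j|d_j|^p\Big).$$
This gives (4.1), and Theorem 5.1 applies. Under the last hypothesis, $\max|d_n|=o(N^{-1/p})$. Q.E.D.

By (4.2), even smooth balanced rates create the drift $(1+\sigma^2/2)g'$. We next show that neither $o(\cdot)$ in Theorem 5.2 can be replaced by $O(\cdot)$.

**Theorem 5.3.** *Let $p<\infty$. There is a sign $\vartheta=\pm1$ with the following property. Let $\mathcal C=C[0,1]$ if $p$ is odd, and $\mathcal C=\{b\in C[0,1]:\vartheta b\ge0\}$ if $p$ is even.*

(a) *For each $b\in\mathcal C$, there are rates $g_N=1+O(N^{-1/p})$ with potential $\Phi_{1,b}$.*

(b) *For each $K<\infty$, there is a $g\in C^{1/p}$, as uniformly close to 1 as desired, with this property: for every $b\in\mathcal C$ with $|b|\le K$, the rates sampled from $g$ have potential $\Phi_{g,b}$ along some subsequence.*

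(c) *There is a $g$, belonging to $C^\nu$ for all $\nu<1/p$, for which the conclusion of* (b) *holds for every $b\in\mathcal C$.*

**Proof.** *A periodic pattern.* Take a real, finitely supported $d^*$ with $\Lambda_p(d^*)\ne0$. Append $R$ equal increments so that the total sum becomes zero. The intervals lying among the new increments contribute $O(R^{1-p})$ to $\Lambda_p$, by (3.7). Those meeting both parts contribute $o(1)$, by dominated convergence. So we may assume that $\sum d_n^*=0$.

Repeat $d^*$ with a large period $\ell$, and call the result $\hat d$. By (3.7),
$$\lambda:=\ell^{-1}\sum_{0\le\min I<\ell}W_{I,p}(\hat d)$$
satisfies $\ell\lambda\to\Lambda_p(d^*)$ as $\ell\to\infty$. Fix $\ell\ge2$ with $\lambda\ne0$. Let $\chi$ be the $\ell$-periodic, piecewise linear function with $\chi(0)=0$ and increments $\hat d$.

*Modulation.* Let $\psi^0$ be Lipschitz with $\|\psi^0\|_\infty<r/8$, and let $a$ be continuous. Consider
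$$\psi_n=\psi^0(n/N)+N^{-1/p}a(n/N)\chi(n).$$
Then $N^{1/p}d_n=a(n/N)\hat d_n+o(1)$ uniformly, and $\sum|d_n|^{p+1}\to0$. By homogeneity, $W_{I,p}(d)=N^{-1}W_{I,p}(N^{1/p}d)$. The sum over intervals of one fixed length is thus a Riemann sum, and (3.7) controls the sum over lengths. Using (3.8) with $l=p+1$, we obtain
$$\Lambda(d^{[n,n')})=-\kappa(\psi_{n'}-\psi_n)+\lambda\int_{n/N}^{n'/N}a^p+o(1),\tag{5.8}$$
uniformly in $n\le n'$. This corresponds to the drift $b=-\lambda\sigma^2ga^p/2$. Taking $\psi^0=0$ and $\vartheta=-\operatorname{sgn}\lambda$ proves (a).

*One rate function.* Choose Lipschitz functions $a_j$ so that every tail of the sequence is dense in the ball $\|a\|_\infty^p\le4K/(|\lambda|\sigma^2)$ of $C[0,1]$. Put
$$\log g(x)=\sum_jN_j^{-1/p}a_j(x)\chi(N_jx).\tag{5.9}$$
Choose $N_j$ inductively as a multiple of $\ell N_{j-1}$. Take it so large that:

* the sup norms of the terms have as small a sum as we wish, and in particular $g\ge1/2$;
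* $\operatorname{Lip}a_j\le N_j$ and $\|a_j\|_\infty\le\log N_j$;
* the error in (5.8) is at most $1/j$ when $N=N_j$, $a=a_j$, and $\psi^0$ is the sum of the earlier terms.

All later terms of (5.9) vanish at the points $n/N_j$. Along indices with $a_j\to a$, the sampled rates therefore have potential $-\kappa\log g+\lambda\int_0^xa^p$. This gives every required $b$.

Over a distance $t$, the $j$th term of (5.9) changes by at most
$$C(1+\|a_j\|_\infty)N_j^{-1/p}\min(1,N_jt).$$
Since $N_{j+1}\ge2N_j$, these bounds sum to $O(t^{1/p})$. This proves (b).

For (c), take every tail of $(a_j)$ dense in all of $C[0,1]$. The last bound is at most $C(1+\log N_j)N_j^{\nu-1/p}t^\nu$, which is summable for $0<\nu<1/p$. Q.E.D.

**Theorem 5.4.** *Let $p<\infty$ and $k\equiv0$, and fix any $\beta,k_0,q>0$. There are a positive $g\in C^{1/p}$ and a $\delta_0>0$ such that, for the rates sampled from $g$, the sequence $V_N$ does not converge, and*
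$$\limsup_{N\to\infty}\,\big[V_N(y_1,y_2)-V_N\big]\ge\delta_0\qquad\text{for every band }(y_1,y_2).$$

**Proof.** First consider the limit problem with $g\equiv1$ and a constant drift $b$. Write $J^b$ and $V^b$ for its costs. If $\lambda_-<0<\lambda_+$ are the roots of $\sigma^2\lambda^2/2+b\lambda=\beta$, then
$$u(x)=\frac{\lambda_+e^{\lambda_-x}-\lambda_-e^{\lambda_+x}}{\lambda_+-\lambda_-},\qquad J^b=\frac{k_0+q(y_2-y_1)}{u(y_2)-u(y_1)} .$$
The minimizers of $J^0$ form a compact set $\mathcal Z$ on which $y_1<y_2$. Also $y_1>0$ on $\mathcal Z$, since $u'(0)=0$ and $q>0$.

As $b\to+\infty$, we have $b(u(x)-1)\to\beta x$ uniformly. Hence $V^b\to\infty$, and
$$\beta J^b/b\to q+k_0/(y_2-y_1)$$
uniformly away from the diagonal. So $(0,1)$ is eventually strictly better than every band in $\mathcal Z$.

As $b\to-\infty$, we have $u(y_1)/u(y_2)\to0$ uniformly away from the diagonal. Hence $V^b\to0<V^0$, and
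$$u(y_2)J^b\to k_0+q(y_2-y_1).$$
So every band in $\mathcal Z$ is eventually improved by replacing $y_1$ with $(y_1+y_2)/2$, uniformly over $\mathcal Z$.

Thus we can fix $b=\vartheta K$ so that $V^b\ne V^0$, and $J^b$ and $J^0$ have no common minimizer. The function $\max(J^0-V^0,\,J^b-V^b)$ is then continuous and positive, and it tends to infinity at the diagonal. So it is at least some $2\delta_0>0$.

For general $g$ and $\Phi$, the function $u$ solves the Volterra equation
$$u'(x)=\frac{2\beta}{\sigma^2}\int_0^xe^{\Phi(x)-\Phi(y)}\frac{u(y)}{g(y)}\,dy.$$
It therefore depends continuously on $(g,\Phi)$ in the uniform norm. Hence, for $g$ uniformly near 1, the potentials $\Phi_{g,0}$ and $\Phi_{g,b}$ have different values, and each band loses at least $\delta_0$ for one of them. Take such a $g$ from Theorem 5.3(b), and apply Theorem 5.1 along the two subsequences. Q.E.D.

## 6. Calculating the Critical Order

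Put $\delta_j=E\alpha^j-E\Delta^j$ for $j=2,3$.

**Theorem 6.1.**

(a) *If $3(\sigma^2+4)\delta_2+2(\sigma^2-2)\delta_3\ne0$, then $p=2$.*

(b) *If exactly one of $\alpha,\Delta$ is exponential, then $p=2$.*

(c) *If $\alpha$ and $\Delta$ have the same law, then $p\ge3$. If both are exponential, then $p=3$.*

**Proof.** *Reflection.* The map $(n,z)\mapsto(-n,-z)$ exchanges the two clocks and replaces $d_n$ by $-d_{-n-1}$. By Lemma 3.3, it changes the sign of $\Lambda$. So exchanging the two laws does not change $p$.

A shift invariant quadratic form is unchanged by this substitution for $d$. If the laws are equal, it follows that $\Lambda_2=-\Lambda_2$, and so $p\ge3$.

*A necessary condition for $\Lambda_2\equiv0$.* Define
$$\mathcal N(f)=\frac{d}{dm}\mu\big((A_m+S_m)f\big)\Big|_{m=1}.$$
For $|\omega|=1$ and $\omega\ne1$, let $f_\omega$ solve
$$(I-\omega^{-1}A-\omega S)f_\omega=-\omega^{-1}1_-+\omega1_+ .\tag{6.1}$$
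We claim that $\Lambda_2\equiv0$ implies
$$\operatorname{Re}\mathcal N(f_\omega)=0\qquad\text{for all such }\omega.\tag{6.2}$$

By continuity, it is enough to take a root of unity of order at least 3. Let $m_n=1+\eta\theta_n$, where $\theta_n=\operatorname{Re}\omega^{-n}$. Apply (3.8) and (3.9) over $R$ periods, and let $R\to\infty$. This shows that the mean of $\varphi_n$ over a period is $O(\eta^3)$.

Subtract this mean from $\varphi_n$. Then $w_n$ becomes periodic, and (3.6) holds up to $O(\eta^3)$. Normalize $w_n$ to have mean one. We obtain a function
$$n-z+\eta h_1+\eta^2h_2,$$
with $h_1,h_2$ periodic in $n$, which is harmonic up to $O(\eta^3)$.

By Lemma 3.1, the first order equation gives $h_1=\operatorname{Re}(\omega^{-n}f_\omega)+\mathrm{const}$. The transition operator applied to $n-z$ is affine in $\eta$. So applying $\mu$ to the second order equation and summing over a period gives $\sum_n\theta_n\mathcal N(h_1(n,\cdot))=0$. This is (6.2).

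*Proof of* (a). Put $\omega=e^{-x}$. Then (6.1) reads
$$(I-\Pi\cosh x-Q\sinh x)f=-\varsigma\cosh x-\sinh x .$$
Its solution is meromorphic at $x=0$, with real coefficients. A pole of order two or more would have a constant leading coefficient $C$, followed by $-Cz+\mathrm{const}$. Applying $\mu$ to the next equation would give $C\sigma^2=0$. Hence $f=C/x+f_0+xf_1+x^2f_2+\cdots$, where
$$(I-\Pi)f_0=(C-1)\varsigma,\qquad (I-\Pi)f_1=Qf_0+C/2-1,$$
$$(I-\Pi)f_2=y:=Qf_1+\tfrac12\Pi f_0+(C/6-1/2)\varsigma .$$

Write $\bar\kappa=2/\sigma^2$. By (3.3), the first two equations give $C=\kappa$ and
$$f_0=-\bar\kappa z-C_1-\bar\kappa\delta_2/4,\qquad f_1=\bar\kappa z^2/2+C_1z+\mathrm{const},$$
for some constant $C_1$. Grouping the terms of $y$ by degree,
$$y=\tfrac12\bar\kappa\varsigma z^2+\big(\tfrac12\bar\kappa z-C_1|z|\big)+\big(\tfrac18\bar\kappa\delta_2+\tfrac12C_1+\mathrm{const}\cdot\varsigma\big).$$
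The $\mu$-integrals of the three groups are
$$Y_2=-\frac{\bar\kappa\delta_3}6,\qquad Y_1=\frac{\bar\kappa\delta_2}4-C_1\Big(1+\frac1{\bar\kappa}\Big),\qquad Y_0=\frac{\bar\kappa\delta_2}4+C_1 .$$
Their sum is zero, so $C_1=\bar\kappa^2(\delta_2/2-\delta_3/6)$.

The image $\mu_m$ of $\mu$ under $z\mapsto mz$ is invariant for $A_m+S_m$. Thus $\mu_m((A_m+S_m-\Pi)f_2)=\mu_m(y)$. Dividing by $m-1$ and letting $m\to1$ gives
$$\mathcal N(f_2)=Y_1+2Y_2=-\frac{3(\sigma^2+4)\delta_2+2(\sigma^2-2)\delta_3}{6\sigma^4}.$$
For small imaginary $x$, (6.2) would force $\mathcal N(f_2)=0$. This proves (a).

*Proof of* (b). By reflection, we may let $\Delta$ be exponential. We assume (6.2) and show that $\alpha$ is exponential too. Put
$$a(u)=Ee^{u\alpha},\qquad G(\omega)=a(\omega-1),\qquad p_0=G(0)\in(0,1).$$
Let $\rho=\mathcal N\circ(I-\omega^{-1}A-\omega S)^{-1}$, and put $\rho_\pm(u)=\rho(e^{uz}1_\pm)$. The function $\rho_-$ is bounded and holomorphic for $\operatorname{Re}u>-c$, and so is $\rho_+$ for $\operatorname{Re}u<c$. In the common strip,
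$$\rho_-(u)\Big(1-\frac{a(u)}\omega\Big)+\rho_+(u)\Big(1-\frac\omega{1+u}\Big)=\mathcal N(e^{uz})=\frac{ua'(u)}{1+u}-\frac{a(u)-1}{(1+u)^2}.\tag{6.3}$$

On $\operatorname{Re}u\le0$, the factor $1-a(u)/\omega$ is bounded away from zero. So (6.3) continues $\rho_-$ to the whole plane. The continuation is bounded at infinity, and its only singularity is a pole of order at most two at $-1$.

Also $\rho=\mathcal N+\rho\circ(\omega^{-1}A+\omega S)$, and the operators here have integrable kernels. Hence $\rho_-(u)\to0$ as $u\to+\infty$. By Liouville's theorem,
$$\rho_-(u)=\frac{B_1}{1+u}+\frac{B_2}{(1+u)^2}.$$
Comparing the double poles in (6.3), and then evaluating it at $u=\omega-1$, gives
$$B_2=\frac{\omega(1-p_0)}{\omega-p_0},\qquad B_1+\frac{B_2}\omega=\frac{\omega(\omega-1)G'+1-G}{\omega-G}.$$
At $u=0$, (6.3) gives $\rho_+(0)=\rho_-(0)/\omega$. Therefore $\mathcal N(f_\omega)=(1-\omega^{-1})(B_1+B_2)$. It follows that $\operatorname{Re}\mathcal N(f_\omega)=|1-\omega|^2\operatorname{Re}T(\omega)$ on the circle, where
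$$T(\omega)=\frac{(1-G)/(1-\omega)-\omega G'}{\omega-G}-\frac{(1-p_0)\omega}{1-p_0\omega}.$$
In the last term, we have replaced $1/(\omega-p_0)$ by its conjugate.

Now $G$ is the generating function of a mixed Poisson law of mean one. So the power series $(1-G)/(1-\omega)$ has positive coefficients with sum one. Thus $G(\omega)=\omega$ has no root in the closed disc except a double root at 1. Consequently $T$ is holomorphic near the closed disc, apart from at most a simple pole at 1, and it is real on the real axis.

Subtract the real multiple of $(1+\omega)/(1-\omega)$ which removes that pole. By (6.2), the difference has real part zero on the circle, so it vanishes. Since $T(0)=-(1-p_0)/p_0$, we obtain
$$\frac{1-G}{1-\omega}-\omega G'=\frac{(1-p_0)(\omega-G)\,[(2p_0-1)\omega-1]}{p_0(1-p_0\omega)(1-\omega)}.\tag{6.4}$$

This identity extends to $\operatorname{Re}\omega<1$. As $\omega\to-\infty$, both $G$ and $\omega G'$ tend to zero, by dominated convergence. The right side tends to $(1-p_0)(2p_0-1)/p_0^2$. Hence $p_0=1/2$.

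For this value, $1/(2-\omega)$ solves (6.4). The difference $D$ of two solutions holomorphic at zero satisfies $\omega D'=-(2+O(\omega))D$, so it vanishes. Thus $G=1/(2-\omega)$, and $\alpha$ is exponential.

*Proof of* (c). It remains to show that $\Lambda_3\not\equiv0$ when both laws are exponential. Take the rates $g_n=a$ for $n\le0$, $g_1=g_2=1$, and $g_n=b$ for $n\ge3$, where the constants $a,b$ are near 1.

The queue length and the two current clock rates form a Markov chain. For a function on its states, write $U(n,s)$ for the value just after an arrival to level $n$, when the service clock has rate $s$. Write $D(n,s)$ for the value just after a service to level $n$, when the arrival clock has rate $s$. Harmonicity means
$$(g_n+s)U(n,s)=g_nU(n+1,s)+sD(n-1,g_n),$$
$$(g_n+s)D(n,s)=g_nD(n-1,s)+sU(n+1,g_n).$$
In the first equation $s=g_j$ for some $j<n$, and in the second $s=g_j$ for some $j>n$. All the equations with $n\ne1,2$ are solved by
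$$\begin{aligned}U(n,s)&=X+w_+(n-3+b/s)&&(n\ge3),&\qquad D(n,b)&=X+w_+(n-2)&&(n\ge2),\\ D(n,s)&=Y+w_-(n-a/s)&&(n\le0),& U(n,a)&=Y+w_-(n-1)&&(n\le1).\end{aligned}$$

Set $D(1,1)=0$ and $U(2,1)=1$. Four of the six remaining equations give
$$X=2-bw_+,\quad Y=aw_--1,\quad U(2,a)=Y+a^2w_-,\quad D(1,b)=X-b^2w_+ .$$
The other two become
$$a(1+a)^2w_-+b(1-1/a)w_+=3+a,\qquad b(1+b)^2w_++a(1-1/b)w_-=3+b .$$
The resulting harmonic function is $w_+n^+-w_-n^-+O(1)$. So Lemma 3.3 gives
$$e^\Lambda=\frac{w_+}{w_-}=\frac{a^2}{b^2}\left[1+\frac{(a-1)(b-1)(a-b)}{a(1+b)^2(3+a)+(1-a)(3+b)}\right].$$
With $a=e^{-t}$ and $b=e^t$, this is $\Lambda=-4t+t^3/8+O(t^4)$. Hence $p=3$. Q.E.D.

Since $N^{-1/p}=\epsilon^{1/(2p)}$, Theorems 5.2 and 5.3(a) give the critical perturbation size $\epsilon^{1/4}$ in cases (a) and (b), and $\epsilon^{1/6}$ for $M/M/1$.
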